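\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Inverse-Free Natural Gradient Descent Without a Constant Gram Matrix: Exact Threshold and Tight Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natural gradient methods need few iterations, but each iteration inverts a matrix. Fast natural gradient descent (FNGD) inverts once per layer and reuses the result. Its convergence theorem assumes that the layer-wise Gram matrices never change and that the Jacobian drifts by at most $\lmin/(2\sqrt{\lmax})$, where $\lmin$ and $\lmax$ bound the Gram spectrum. We remove the first assumption and determine how far the second can be relaxed. For every damping value we give the exact drift threshold in closed form. Below it, FNGD converges linearly. Above it, there is a model on which FNGD diverges for all small learning rates. For a drift $\eps$ up to a constant fraction of $\sqrt{\lmin}$, the iteration count is governed by $D=\eps\sqrt{\lmax}/\lmin$, which the earlier theorem restricts to $D\le1/2$. For large $D$ and small tolerance $\tau$, optimally damped FNGD needs $\Theta(D^2\log(1/\tau))$ iterations. Momentum reduces this to $\Theta(D\log(1/\tau))$, and no prescribed schedule of damping, learning rate and momentum has a better order.
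\end{abstract}

\section{Introduction}
First-order training is cheap per step and slow on ill-conditioned problems. Natural gradient descent (NGD) \cite{amari} corrects the conditioning with the inverse Fisher matrix. For deep networks this matrix is usually replaced by its layer-wise diagonal blocks \cite{kfac}. The Sherman--Morrison--Woodbury formula then reduces each block to a Gram matrix whose order is the number of samples \cite{ren,tengrad}.

Even these smaller inversions are costly when repeated. Ou, Zhu, Huang and Liu \cite{ou} introduced FNGD, which computes its coefficients at the start of training and keeps them. Their Theorem~1 gives a linear rate in the full-batch case. However, it assumes that the Gram matrices are constant along the trajectory, so the reused coefficients are exact by hypothesis. The error caused by reusing them is left open.

We analyze this error. Each layer applies its own stale matrix to the residual, so the update need not be the gradient of any loss, and a small learning rate does not ensure stability. Larger damping restores stability and slows the method. We determine both effects. Table~\ref{tab} compares the guarantees.

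\begin{table}[h]
\centering
\caption{Guarantees for FNGD, in the notation of Sections~\ref{sec:pre} and \ref{sec:conv}.}
\label{tab}
\begin{tabular}{c|c|c|c|c}
\hline
Result & Constant Gram matrix & Drift & Radius & Iterations$/\log(1/\tau)$\\
\hline
\cite[Theorem 1]{ou} & assumed & $\delta\le 1/(2\sqrt\kappa)$ & $L\sqrt\kappa R_0$ & $O(1/\eta)$, $\eta$ small\\
Theorem \ref{th1} & not needed & the same & $4R_0$ & $O(1)$\\
Theorem \ref{th2} & not needed & $\eps<\eps_*$, sharp & $4R_0/m$ & exact rate as $\eta\to0$\\
Theorems \ref{th3}, \ref{th4} & not needed & $\delta<1/4$ & $5R_0$ & $O(1+D^2)$, tight for large $D$\\
with momentum & not needed & $\delta<1/24$ & $13R_0$ & $O(1+D)$, tight for large $D$\\
\hline
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We prove the theorem of \cite{ou} without the constant Gram matrix, with a faster rate and on a smaller ball.
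\item We find the exact Jacobian drift that FNGD tolerates, for every damping value and every depth $L\ge2$.
\item We give explicit damping values and learning rates, with and without momentum, for drifts of order $\sqrt\kappa$ times those allowed in \cite{ou}.
\item We prove matching lower bounds. The bound matched by momentum covers all methods that apply prescribed functions of each layer's initial Gram matrix.
\end{itemize}

\section{Related Work}
The stable-Jacobian framework is due to Zhang, Martens and Grosse \cite{zhang}, who used it for exact NGD. Related guarantees exist for Gauss--Newton methods \cite{cai,cayci} and regularized NGD \cite{dash}. For block-diagonal Fisher matrices, Karakida and Osawa \cite{karakida} found the learning rate $1/L$ at infinite width, and linear rates under Jacobian stability were proved for TENGraD \cite{tengrad} and MBF \cite{mbf}. These analyses evaluate the preconditioner at the current iterate.

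A second line of work reuses curvature. Lazy Hessian and Gram methods \cite{doikov,liu} refresh it periodically, and FOAM \cite{foam} uses damping against staleness in Shampoo. Geifman et al.\ \cite{geifman} apply one fixed matrix $P$ to the residual, which is gradient descent on $\frac12r\T Pr$. Our matrices are never refreshed and differ between layers. We know of no earlier sharp threshold or matching complexity bounds in this setting.

Several of our tools are established. Heavy-ball momentum is due to Polyak \cite{polyak}, and treating its residual dynamics as a perturbed linear recursion follows Wang, Lin and Abernethy \cite{wang}. The threshold problem is related to Strang's study of Jordan products \cite{strang}, and Lemma~\ref{lem:angle} with $a=b$ is a form of Wielandt's inequality (see \cite{lin}). Lower bounds through Chebyshev polynomials are classical \cite{ny}.

\section{Preliminaries}\label{sec:pre}
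\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms. The parameters $w=(w^1,\dots,w^L)$ form $L$ layers. The output vector $v(w)\in\R^M$, $M\ge2$, is continuously differentiable. With targets $y$, the residual at iteration $k$ is $r_k=v(w_k)-y$.

The columns of $J_l(w)\in\R^{N_l\times M}$ are the gradients of the outputs with respect to $w^l$, and $J(w)$ stacks these blocks. Put $A_l=J_l(w_0)$ and $G_l=A_l\T A_l$. The numbers $\lmin,\lmax$ bound the spectra of the $G_l$, and $\eps$ bounds the drift $\|J_l(w)-A_l\|$. We set
\[
\sigma=\sqrt{\lmin},\quad \bs=\sqrt{\lmax},\quad \kappa=\frac{\lmax}{\lmin},\quad
\delta=\frac\eps\sigma,\quad D=\delta\sqrt\kappa,\quad R_0=\frac{\|r_0\|}{\sigma\sqrt L}.
\]

\subsection{Natural Gradient Method}
For the squared loss, layer $l$ has gradient $\frac1MJ_lr$ and Fisher block $\frac1MJ_lJ_l\T$. With damping $\lambda$ and $\mu=M\lambda$, its natural gradient is
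\begin{equation}\label{ngd}
\Big(\frac1MJ_lJ_l\T+\lambda I\Big)^{-1}\frac1MJ_lr=J_l(J_l\T J_l+\mu I)^{-1}r .
\end{equation}

\section{Proposed Method}
\subsection{Coefficient-Sharing and Momentum}
Fix $\mu\ge0$ and compute $P_l=(G_l+\mu I)^{-1}$ once. In this paper, FNGD means
\begin{equation}\label{fngd}
w^l_{k+1}=w^l_k-\eta J_l(w_k)P_lr_k .
\end{equation}
When the Gram matrices are constant, \eqref{ngd} shows that this is exactly the iteration of \cite[Theorem 1]{ou}. The implementation in \cite{ou} goes further and shares a coefficient vector across shuffled mini-batches. Neither that theorem nor ours covers this further step.

We also study the momentum version, which needs no additional inversion:
\begin{equation}\label{hb}
p^l_{k+1}=\theta p^l_k-\eta J_l(w_k)P_lr_k,\qquad w_{k+1}=w_k+p_{k+1},\qquad p_0=0 .
\end{equation}

\subsection{Setting of Damping}
Define
\[
\alpha=\frac{\lmin}{\lmin+\mu},\quad \beta=\frac{\lmax}{\lmax+\mu},\quad
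\kappa_\mu=\frac{\lmax+\mu}{\lmin+\mu},\quad
\nu=\sqrt{\frac\alpha\beta}=\sqrt{\frac{\kappa_\mu}\kappa},\quad \Delta=\delta\sqrt{\kappa_\mu}=D\nu .
\]
The speed will be governed by $\nu$ and the stability by $\Delta\ge\delta$. Both decrease with $\mu$. Given $c_0>0$ with $c_0\delta<1$, the least damping for which $\Delta\le1/c_0$ is
\begin{equation}\label{damp}
\mu=\lmin\frac{\max\{c_0^2D^2-1,0\}}{1-c_0^2\delta^2},
\qquad\text{and then}\qquad \frac1\nu=\max\{1,c_0D\}.
\end{equation}

\section{Convergence}\label{sec:conv}
Our first assumption concerns only the initial point. The second bounds the drift of each layer separately, which is weaker than bounding $\|J(w)-J(w_0)\|$.

\begin{assumption}\label{as1}
$0\prec\lmin I\preceq G_l\preceq\lmax I$ for every $l$.
\end{assumption}

\begin{assumption}\label{as2}
$\|J_l(w)-A_l\|\le\eps$ for every $l$ whenever $\|w-w_0\|\le R$, where $0<\eps<\sigma$.
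\end{assumption}

\subsection{Removing the Constant Gram Matrix}
Theorem~1 of \cite{ou} states that $\|r_k\|^2\le(1-\eta)^k\|r_0\|^2$ for $\mu=\lmin$ and small $\eta$. It assumes Assumption~\ref{as1}, constant Gram matrices, and
\begin{equation}\label{old}
\|J(w)-J(w_0)\|\le\frac{\lmin}{2\sqrt{\lmax}}
\end{equation}
on the ball of radius $L\sqrt\kappa R_0$. Its proof requires $L\ge4$.

\begin{theorem}\label{th1}
Let $L\ge4$, let Assumption~\ref{as1} hold, and let \eqref{old} hold for $\|w-w_0\|\le4R_0$. Then \eqref{fngd} with $\mu=\lmin$ and $0<\eta\le1/L$ satisfies $\|r_k\|^2\le(1-\eta L/3)^k\|r_0\|^2$.
\end{theorem}

The order $1/L$ of the learning rate is necessary: an affine model with $G_l=\lmin I$ diverges when $\eta>4/L$. All proofs are in the Appendix.

\subsection{The Exact Threshold}
Let $d_*=2\sqrt{\kappa_\mu}/(1+\kappa_\mu)$, and define the threshold
\begin{equation}\label{thr}
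\eps_*=\frac{2d_*\sigma\bs}{\sigma+\bs+\sqrt{(\sigma+\bs)^2-4d_*^2\sigma\bs}} .
\end{equation}
The function $\eps\mapsto\eps(\sigma+\bs)/(\sigma\bs+\eps^2)$ increases from $0$ to $1$ on $[0,\sigma]$ and equals $d_*$ at $\eps_*$. Hence the margin
\[
m=(1-\vartheta)(1-\delta)^2,\qquad
\vartheta=\max\Big\{\frac{2\delta}{1+\delta^2},\ \frac{\eps(\sigma+\bs)}{d_*(\sigma\bs+\eps^2)}\Big\},
\]
is positive exactly when $\eps<\eps_*$. The rate is the value of a problem of fixed dimension:
\begin{equation}\label{gam}
\gamma_*=\min\ \ip{Jx}{J(A\T A+\mu I)^{-1}x},
\end{equation}
over unit vectors $x\in\R^2$ and $A,J\in\R^{4\times2}$ with $\lmin I\preceq A\T A\preceq\lmax I$ and $\|J-A\|\le\eps$.

\begin{theorem}\label{th2}
Let $\mu\ge0$ and $0<\eps<\sigma$. If $\eps<\eps_*$, then $\gamma_*\ge m\alpha>0$. If $\eps>\eps_*$, then $\gamma_*<0$. Moreover:
\begin{itemize}
\item[(a)] Let $\eps<\eps_*$ and $0<\gamma<\gamma_*$. For every model satisfying Assumptions~\ref{as1} and \ref{as2} with $R=4R_0/m$, and all sufficiently small $\eta>0$, iteration \eqref{fngd} satisfies $\|r_k\|\le(1-\eta L\gamma)^k\|r_0\|$.
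\item[(b)] Let $L\ge2$ and $\gamma>\gamma_*$. There is a smooth model with $M=3$, satisfying both assumptions with $R=\infty$, such that for all sufficiently small $\eta>0$, iteration \eqref{fngd} satisfies $\|r_{k+1}\|\ge(1-\eta L\gamma)\|r_k\|>0$ for all large $k$.
\end{itemize}
In particular, if $\eps>\eps_*$, there is one model on which $\|r_k\|\to\infty$ for all small $\eta>0$.
\end{theorem}

For the damping $\mu=\lmin$ of \cite{ou}, we have $\eps_*\sim2\sqrt2\,\lmin/\sqrt{\lmax}$ as $\kappa\to\infty$. So at fixed depth the scale in \eqref{old} is necessary for that damping. On the other hand, $\eps_*\to\sigma$ as $\mu\to\infty$. Enough damping therefore handles every drift below the level at which a layer can lose rank.

\subsection{Iteration Complexity}
The learning rate in Theorem~\ref{th2} depends on the modulus of continuity of $J$. The next result has explicit parameters and no such dependence.

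\begin{theorem}\label{th3}
Let Assumptions~\ref{as1} and \ref{as2} hold, with any $L\ge1$ and $\mu\ge0$.
\begin{itemize}
\item[(a)] If $\Delta\le1/4$ and $R\ge5R_0$, then \eqref{fngd} with $\eta=1/(7L\beta)$ satisfies $\|r_k\|^2\le(1-\nu^2/14)^k\|r_0\|^2$.
\item[(b)] If $\Delta\le1/24$ and $R\ge13R_0$, then \eqref{hb} with $\eta=1/(L\beta)$ and $\theta=1-\nu/2$ satisfies $\|r_k\|\le\frac65(1-\nu/8)^k\|r_0\|$.
\end{itemize}
\end{theorem}

Use the damping \eqref{damp} with $c_0=4$ in (a) and $c_0=24$ in (b). For $\tau\le1/2$, reaching $\|r_k\|\le\tau\|r_0\|$ then takes $O((1+D^2)\log(1/\tau))$ and $O((1+D)\log(1/\tau))$ iterations, respectively.

For the lower bound, call a method \emph{coefficient-sharing} if
\begin{equation}\label{class}
w^l_k=w^l_0-\sum_{j<k}J_l(w_j)\,\varphi_{k,j}(G_l)\,r_j
\end{equation}
for real functions $\varphi_{k,j}$ chosen in advance. They may depend on $L,\lmin,\lmax,\eps$ and the number of iterations. This class contains \eqref{fngd} and \eqref{hb} with arbitrary prescribed schedules of $\mu$, $\eta$ and $\theta$.

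\begin{theorem}\label{th4}
Let $L\ge2$, $0<\delta<1$, $D\ge10$ and $K\ge1$. For each method below there is a smooth model with $M=3$ and $r_0\ne0$, satisfying both assumptions with $R=\infty$, on which the stated bound holds.
\begin{itemize}
\item[(a)] For \eqref{fngd} with any $\eta>0$ and $\mu\ge0$: $\ \|r_K\|\ge\frac\delta5(1-50/D^2)^K\|r_0\|$.
\item[(b)] For any coefficient-sharing method: $\ \|r_K\|\ge\frac\delta5(1-10/D)^K\|r_0\|$.
\end{itemize}
\end{theorem}

Thus, for $\delta<1/24$, $D\ge20$ and $\tau\le\delta^2/25$, optimally tuned FNGD has worst-case complexity $\Theta(D^2\log(1/\tau))$. The class \eqref{class} has complexity $\Theta(D\log(1/\tau))$, attained by \eqref{hb}.

Like the theorem in \cite{ou}, these statements concern general models with $L$ parameter blocks. The examples are not claimed to be standard architectures. The lower bounds do not cover methods that couple layers or refresh the Gram matrices.

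\section{Conclusion}
FNGD converges without a constant Gram matrix, up to the drift threshold \eqref{thr}. When the drift is large, reusing the layer-wise inverses costs a factor of order $D^2$ in iterations. Momentum lowers this to order $D$, the best possible among coefficient-sharing methods. Sharp results for mini-batches remain open.

\begin{thebibliography}{99}
\bibitem{amari} S. Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 10(2):251--276, 1998.
\bibitem{mbf} A. Bahamou, D. Goldfarb, and Y. Ren. A mini-block Fisher method for deep neural networks. arXiv:2202.04124.
\bibitem{cai} T. Cai et al. Gram-Gauss-Newton method: Learning overparameterized neural networks for regression problems. arXiv:1905.11675.
\bibitem{cayci} S. Cayci. A Riemannian optimization perspective of the Gauss-Newton method for feedforward neural networks. arXiv:2412.14031.
\bibitem{dash} S. P. Dash, H. Abdi, W. Pan, S. Kaski, and M. Sun. Gradient regularized natural gradients. arXiv:2601.18420.
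\bibitem{doikov} N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. \emph{ICML}, 2023.
\bibitem{geifman} A. Geifman, D. Barzilai, R. Basri, and M. Galun. Controlling the inductive bias of wide neural networks by modifying the kernel's spectrum. arXiv:2307.14531.
\bibitem{karakida} R. Karakida and K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. \emph{NeurIPS}, 2020.
\bibitem{lin} M. Lin and G. Sinnamon. The generalized Wielandt inequality in inner product spaces. arXiv:1201.6294.
\bibitem{liu} C. Liu, L. Luo, and J. C. S. Lui. An enhanced Levenberg--Marquardt method via Gram reduction. arXiv:2412.08561.
\bibitem{kfac} J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. \emph{ICML}, 2015.
\bibitem{foam} K. Nam and S. Ahn. FOAM: Frequency and operator error-based adaptive damping method for reducing staleness-oriented error for Shampoo. arXiv:2606.02365.
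\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ou} X. Ou, C. Zhu, X. Huang, and Y. Liu. Inverse-free fast natural gradient descent method for deep learning. arXiv:2403.03473.
\bibitem{polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4(5):1--17, 1964.
\bibitem{ren} Y. Ren and D. Goldfarb. Efficient subsampled Gauss-Newton and natural gradient methods for training neural networks. arXiv:1906.02353.
\bibitem{tengrad} S. Soori et al. TENGraD: Time-efficient natural gradient descent with exact Fisher-block inversion. arXiv:2106.03947.
\bibitem{strang} W. G. Strang. Eigenvalues of Jordan products. \emph{Amer. Math. Monthly}, 69:37--40, 1962.
\bibitem{wang} J.-K. Wang, C.-H. Lin, and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum: Training a wide ReLU network and a deep linear network. \emph{ICML}, 2021.
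\bibitem{zhang} G. Zhang, J. Martens, and R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendices
\section{Proof of Theorem \ref{th1}}
Throughout the appendices, $h=\eta L$ and $Q_l=G_lP_l$, so $\alpha I\preceq Q_l\preceq\beta I$. At step $k$ write
\[
J_l=J_l(w_k)=A_l+E_l,\qquad \bar J_l=\int_0^1J_l\big(w_k+s(w_{k+1}-w_k)\big)\,ds=A_l+\bar E_l .
\]
Then
\begin{equation}\label{mv}
r_{k+1}=r_k+\sum_l\bar J_l\T(w^l_{k+1}-w^l_k).
\end{equation}
If $w_k$ and $w_{k+1}$ lie in the ball, the assumed drift bound applies to both $E$ and $\bar E$.

Rescale the outputs so that $\sigma=\mu=1$. By \eqref{old}, the stacked matrices $E,\bar E$ have norm at most $\eps=1/(2\sqrt\kappa)$. Let $r=r_k$ and $g=(J_lP_lr)_l$. Since $\|A_lP_l\|\le\frac12$ and $\|P_l\|\le\frac12$, we have $\|g\|\le\frac12\sqrt L(1+\eps)\|r\|$. By \eqref{mv},
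\[
r_{k+1}=\Big(I-\eta\sum_lQ_l\Big)r-\eta\bar E\T g-\eta\sum_lA_l\T E_lP_lr .
\]
The first term has norm at most $(1-h/2)\|r\|$, and $\|\bar E\T g\|\le\sqrt L(\frac14+\frac1{8\kappa})\|r\|$.

The spectrum of $P_l$ lies in $[\frac1{\kappa+1},\frac12]$. Hence $P_l=(\frac14+\frac1{2(\kappa+1)})I+P_l'$ with $\|P_l'\|\le\frac14-\frac1{2(\kappa+1)}$. Using $\sum_l\|E_lr\|\le\sqrt L\eps\|r\|$ and $\eps\|A_l\|\le\frac12$, we get
\[
\Big\|\sum_lA_l\T E_lP_lr\Big\|\le\Big(\frac{L+\sqrt L}8-\frac{L-\sqrt L}{4(\kappa+1)}\Big)\|r\| .
\]
For $L\ge4$ we have $\frac{\sqrt L}{8\kappa}\le\frac{L-\sqrt L}{4(\kappa+1)}$ and $\frac{L+3\sqrt L}8\le\frac{5L}{16}$. Therefore $\|r_{k+1}\|\le(1-3h/16)\|r_k\|$.

It remains to check that the iterates stay in the ball. If $w_0,\dots,w_k$ lie in it, the contraction holds for the steps between them, and
\[
\|w_{k+1}-w_0\|\le\tfrac34\eta\sqrt L\sum_{j\le k}(1-3h/16)^j\|r_0\|\le4R_0 .
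\]
Finally, $(1-3h/16)^2\le1-h/3$ for $0<h\le1$. \qed

\section{Proof of Theorem \ref{th2}}
\subsection{One Step of FNGD}
For $r\in\R^M$ let $X_l=\|Q_l^{1/2}r\|$ and $X^2=\frac1L\sum_lX_l^2$. Diagonalizing $G_l$ gives
\begin{equation}\label{basic}
\sqrt\alpha\|r\|\le X_l\le\sqrt\beta\|r\|,\qquad \|A_lr\|\le\frac{\bs X_l}{\sqrt\beta},\qquad
\sigma\|P_lr\|\le\|A_lP_lr\|\le\frac{\sqrt\alpha X_l}\sigma .
\end{equation}
In particular $\|J_lP_lr\|\le(1+\delta)\sqrt\alpha X_l/\sigma$. Put
\[
T_l=\bar J_l\T J_lP_l=Q_l+A_l\T E_lP_l+\bar E_l\T J_lP_l,\qquad \Lambda=\Delta+\delta+\delta^2 .
\]
Applying \eqref{basic} to the three terms yields
\begin{equation}\label{Tb}
\ip r{T_lr}\ge(1-\Lambda)X_l^2,\qquad \|T_lr\|\le(1+\Lambda)\sqrt\beta X_l .
\end{equation}
With $r=r_k$, equation \eqref{mv} reads $r_{k+1}=\frac1L\sum_l(r-hT_lr)$. By convexity,
\begin{equation}\label{step}
\|r_{k+1}\|^2\le\|r\|^2-\frac{2h}L\sum_l\ip r{T_lr}+h^2\beta(1+\Lambda)^2X^2 .
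\end{equation}

\begin{lemma}\label{lem:ball}
Let $h\beta\le1$, $0<m'\le1$ and $R\ge2(1+\delta)R_0/m'$. Suppose $\|r_{k+1}\|^2\le\|r_k\|^2-hm'X^2$ whenever $w_k,w_{k+1}$ lie in the ball and $\|r_k\|\le\|r_0\|$. Then all iterates of \eqref{fngd} lie in the ball and satisfy $\|r_k\|\le\|r_0\|$.
\end{lemma}
\begin{proof}
Let $C=2(1+\delta)/(m'\sigma\sqrt L)$. We show by induction that $\|w_k-w_0\|\le C(\|r_0\|-\|r_k\|)$, and may assume $r_k\ne0$. By \eqref{basic},
\[
\|w_{k+1}-w_k\|\le\tfrac12Cm'h\sqrt\alpha X\le C\|r_k\|,
\]
so $w_{k+1}$ is in the ball. The hypothesis now gives $\|r_k\|-\|r_{k+1}\|\ge hm'X^2/(2\|r_k\|)\ge\frac12hm'\sqrt\alpha X$. Thus the step has length at most $C(\|r_k\|-\|r_{k+1}\|)$.
\end{proof}

\subsection{The Sign of $\gamma_*$}
We first find how far a perturbation can tilt two orthogonal columns.

\begin{lemma}\label{lem:angle}
Let $A\T A=G=\operatorname{diag}(a^2,b^2)$ with $a\ge b>\eps>0$. If $\|J-A\|\le\eps$ and $H=J\T J$, then
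\[
|H_{12}|\le c\sqrt{H_{11}H_{22}},\qquad c=c(a,b)=\frac{\eps(a+b)}{ab+\eps^2}<1 .
\]
Equality is attained by $2\times2$ matrices.
\end{lemma}
\begin{proof}
For $s>0$ let $W=\left(\begin{smallmatrix}cs&\pm1\\\pm1&c/s\end{smallmatrix}\right)$, which is invertible, and $Z=(WGW)^{1/2}/\eps$. Since $WGW\succeq\eps^2W^2$ and the square root is operator monotone, $Z\succeq W$. With $E=J-A$, it follows that
\[
\tr(WE\T E)\ge\tr(ZE\T E)-\eps^2\tr(Z-W).
\]
Completing the square gives
\[
\tr(ZE\T E)+2\tr(WA\T E)\ge-\tr(Z^{-1}WGW)=-\eps^2\tr Z .
\]
Together these give $\tr(WH)\ge Y-2\eps^2\tr Z$, where
\[
Y=\tr\big(W(G+\eps^2I)\big)=c\big(s(a^2+\eps^2)+(b^2+\eps^2)/s\big)>0 .
\]
In dimension two,
\[
(\eps\tr Z)^2=\tr(WGW)+2ab|\det W|=c^2(as-b/s)^2+(a+b)^2 .
\]
Expanding, and using $c(ab+\eps^2)=\eps(a+b)$, we find
\[
Y^2-(2\eps^2\tr Z)^2=c^2\big(s(a^2-\eps^2)-(b^2-\eps^2)/s\big)^2\ge0 .
\]
So $\tr(WH)\ge0$, that is, $2|H_{12}|\le c(sH_{11}+H_{22}/s)$. Minimizing over $s$ proves the inequality.

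For equality take $A=\operatorname{diag}(a,b)$ and $E=\eps\left(\begin{smallmatrix}\cos\phi&\sin\phi\\\sin\phi&-\cos\phi\end{smallmatrix}\right)$. Then $H_{12}=\eps(a+b)\sin\phi$ and
\[
H_{11}H_{22}=(ab+\eps^2)^2\sin^2\phi+\big((ab-\eps^2)\cos\phi-\eps(a-b)\big)^2 .
\]
Choose $\cos\phi=\eps(a-b)/(ab-\eps^2)$. This lies in $[0,1)$ because $(a+\eps)(b-\eps)>0$.
\end{proof}

\begin{lemma}\label{lem:form}
Let $G=A\T A$ have order at least two and spectrum in $[\lmin,\lmax]$. Let $P=(G+\mu I)^{-1}$ and $\|J-A\|\le\eps<\eps_*$. Then for all $r$,
\[
\ip{Jr}{JPr}\ge\max\{\gamma_*\|r\|^2,\ m\,r\T GPr\}.
\]
\end{lemma}
\begin{proof}
Take a plane containing $r$ and $Pr$. Choose an orthonormal basis $U$ of it with $U\T GU=\operatorname{diag}(a^2,b^2)$ and $\sigma\le b\le a\le\bs$. Put $x=U\T r$. From $r=(G+\mu I)Pr$ we get $x=(U\T GU+\mu I)U\T Pr$. Hence $Pr=U\operatorname{diag}(p_1,p_2)x$, where $p_1=1/(a^2+\mu)$ and $p_2=1/(b^2+\mu)$.

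Thus $\ip{Jr}{JPr}$ is the objective of \eqref{gam} at $(AU,JU,x)$. The columns of $AU$ and $JU$ span at most four dimensions, so the first bound follows.

With $H=(JU)\T JU$, we have
\begin{equation}\label{form}
\ip{Jr}{JPr}=H_{11}p_1x_1^2+H_{22}p_2x_2^2+H_{12}(p_1+p_2)x_1x_2 .
\end{equation}
Let $d=2\sqrt{p_1p_2}/(p_1+p_2)$. By Lemma~\ref{lem:angle}, the last term is in absolute value at most $c/d$ times the sum of the first two. That sum is at least $(1-\delta)^2(a^2p_1x_1^2+b^2p_2x_2^2)=(1-\delta)^2r\T GPr$.

It remains to show $c/d\le\vartheta$. For $b\le a$, the function $c$ decreases in $b$ and $d$ increases in $b$, so we may take $b=\sigma$. The derivative $\partial_a\log(c/d)$ has the sign of
\[
\frac{a^2-b^2}{a^2+b^2+2\mu}\cdot\frac{a^2}{a^2+\mu}\cdot\Big(ab+b^2+\eps^2+\frac{b\eps^2}a\Big)-(b^2-\eps^2).
\]
All three factors are nonnegative and nondecreasing for $a\ge b$. So $c/d$ is largest at $a=\sigma$ or $a=\bs$. These two values are the ones defining $\vartheta$.
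\end{proof}

Applied to the pairs in \eqref{gam}, Lemma~\ref{lem:form} gives $\gamma_*\ge m\alpha$ for $\eps<\eps_*$.

If $\eps>\eps_*$, take $a=\bs$, $b=\sigma$ and the equality case of Lemma~\ref{lem:angle}. Then $c>d=d_*$. Choose a unit $x$ with $H_{11}p_1x_1^2=H_{22}p_2x_2^2$ and $H_{12}x_1x_2<0$. The value of \eqref{form} is $2(1-c/d)H_{11}p_1x_1^2<0$, so $\gamma_*<0$.

\subsection{Part (a)}
Choose $\xi\in(0,\frac12]$ with $(1-\xi)\gamma_*\ge\gamma$. Consider a step inside the ball with $\|r_k\|\le\|r_0\|$. Its length is at most $2h\beta R_0$. By uniform continuity of $J$ on the ball, $\|\bar J_l-J_l\|\le\omega(\eta)$ for all such steps, where $\omega(\eta)\to0$ as $\eta\to0$.

Put $q_l=\ip{J_lr}{J_lP_lr}$. By \eqref{basic}, $\ip r{T_lr}\ge q_l-2\omega X_l^2/\sigma$. Let $\eta$ be so small that $h\beta\le1$, $h\gamma\le1$ and $4\omega/\sigma+h\beta(1+\Lambda)^2\le2\xi m$. Then \eqref{step} and Lemma~\ref{lem:form} give
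\[
\|r_{k+1}\|^2\le\|r\|^2-\frac{2h(1-\xi)}L\sum_lq_l\le\|r\|^2-\max\{hmX^2,\ 2h\gamma\|r\|^2\}.
\]
Lemma~\ref{lem:ball} with $m'=m$ shows that this holds at every step. Since $1-2h\gamma\le(1-h\gamma)^2$, part (a) follows.

\subsection{A Family of Models}\label{sec:model}
Let $A,J$ have two columns, with $\lmin I\preceq A\T A\preceq\lmax I$ and $\|J-A\|<\eps$. Let $x\in\R^2$ be a unit vector and let $\varrho>0$. Replace $A,J,x$ by $A\oplus(\sigma)$, $J\oplus(\sigma)$, $(x,0)$, and put $E=J-A$.

Choose $\xi>0$ with $(1+\xi)\|E\|\le\eps$. Let $\chi_0$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[0,\infty)$, with $0\le\chi_0'\le1$. Put $\chi(t)=\chi_0(\xi\log(t/\varrho))$ and $\chi(0)=0$. Let $O_l$ be the rotation of $\R^3$ about $x$ through the angle $2\pi l/L$. Since $L\ge2$, we have $\sum_lO_l=Lxx\T$. Define
\[
g(z)=A\T z+\chi(\|z\|)E\T z,\qquad v(w)=y+x+\sum_lO_l\,g(w^l),\qquad w_0=0 .
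\]
This model is smooth, and
\[
J_l(w)=\big(A+\Gamma(w^l)E\big)O_l\T,\qquad \Gamma(z)=\chi(\|z\|)I+\chi'(\|z\|)\frac{zz\T}{\|z\|}.
\]
Here $\Gamma=0$ near the origin, $\Gamma=I$ for $\|z\|\ge\varrho$, and $\|\Gamma\|\le1+\xi$. So $G_l=O_lA\T AO_l\T$, and both assumptions hold with $R=\infty$.

For every function $\varphi$,
\[
J_l(w)\varphi(G_l)x=\big(A+\Gamma(w^l)E\big)\varphi(A\T A)x .
\]
By induction, under any method \eqref{class} all layers have a common value $w^l_k=z_k$, and
\begin{equation}\label{line}
r_k=t_kx,\qquad t_k=1+L\ip x{g(z_k)} .
\end{equation}
If $z_k=0$ or $\|z_k\|\ge\varrho$, then $t_k=1+L\ip{Jx}{z_k}$.

\subsection{Part (b)}
By continuity, we can choose $(A,J,x)$ in \eqref{gam} with $\|J-A\|<\eps$ and objective value $q<\gamma$. Use the model above with $\varrho=1/(8L\bs)$. Then $|t_k-1|\le\frac12$ whenever $\|z_k\|\le2\varrho$. With $u=(A\T A+\mu I)^{-1}x$, FNGD becomes
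\[
z_{k+1}=z_k-\eta t_k\big(A+\Gamma(z_k)E\big)u .
\]
Take any $\eta>0$ with $h\gamma<1$ and $3\eta\bs\|u\|\le\varrho$. If both $z_k$ and $z_{k+1}$ have norm at least $\varrho$, then $t_{k+1}=(1-hq)t_k$. Otherwise $\|z_{k+1}\|\le2\varrho$, and $t_{k+1}\ge\frac12$. Hence all $t_k$ are positive, and
\[
-\ip{Au}{z_{k+1}-z_k}\ge\eta t_k\|Au\|(\sigma-\eps)\|u\|>0 .
\]
Suppose $\|z_k\|<\varrho$ infinitely often. Then $t_k\ge\frac12$ infinitely often, so $-\ip{Au}{z_k}\to\infty$, a contradiction. Thus $t_{k+1}=(1-hq)t_k\ge(1-h\gamma)t_k>0$ for all large $k$. If $\eps>\eps_*$, we may take $\gamma<0$, which gives divergence. \qed

\section{Proof of Theorem \ref{th3}}
\subsection{Part (a)}
Here $\Lambda\le9/16$ and $h\beta=1/7$, so $2(1-\Lambda)-h\beta(1+\Lambda)^2\ge\frac12$. By \eqref{Tb} and \eqref{step}, every step inside the ball satisfies
\[
\|r_{k+1}\|^2\le\|r_k\|^2-\tfrac12hX^2\le(1-\nu^2/14)\|r_k\|^2 .
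\]
Lemma~\ref{lem:ball} applies with $m'=\frac12$, because $4(1+\delta)\le5$.

\subsection{Part (b)}
Let $A$ stack the $A_l$, let $B$ stack the $\eta A_lP_l$, and let $f_k$ stack the $\eta E_lP_lr_k$. Then $p_{k+1}=\theta p_k-Br_k-f_k$. The matrix $S=A\T B=\eta\sum_lQ_l$ has spectrum in $[\nu^2,1]$. With $\ell=\sigma\sqrt L$, the bounds \eqref{basic} and $\|P_l\|\le\alpha/\sigma^2$ give, for all $z$ and for $w_k$ in the ball,
\begin{equation}\label{three}
\ell\|Bz\|\le\nu\|S^{1/2}z\|,\qquad \|Az\|\le\ell\sqrt\kappa\|S^{1/2}z\|,\qquad \ell\|f_k\|\le\delta\nu^2\|r_k\| .
\end{equation}
Define
\[
\zeta_k=S^{-1/2}A\T p_k,\qquad u_k=S^{-1/2}A\T f_k,\qquad o_k=p_k-BS^{-1/2}\zeta_k,\qquad n_k=\sum_l\bar E_l\T p^l_{k+1}.
\]
By \eqref{mv},
\begin{align*}
\zeta_{k+1}&=\theta\zeta_k-S^{1/2}r_k-u_k,\\
r_{k+1}&=r_k+S^{1/2}\zeta_{k+1}+n_k,\\
o_{k+1}&=\theta o_k-f_k+BS^{-1/2}u_k .
\end{align*}
From \eqref{three}, $\delta\le\Delta$ and Cauchy--Schwarz,
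\begin{equation}\label{err}
\|u_k\|\le\Delta\nu\|r_k\|,\qquad
\ell\|o_{k+1}\|\le\theta\ell\|o_k\|+2\Delta\nu^2\|r_k\|,\qquad
\|n_k\|\le\Delta\ell\|p_{k+1}\| .
\end{equation}
Only the last bound requires $w_{k+1}$ to be in the ball as well.

\begin{lemma}\label{lem:energy}
Let $V(r,\zeta)=\|r\|^2+\ip r{C\zeta}+\theta\|\zeta\|^2$, where $C=(1-\theta)S^{-1/2}-S^{1/2}$. Put $\zeta'=\theta\zeta-S^{1/2}r$ and $r'=r+S^{1/2}\zeta'$. Then $\sqrt V$ is a norm, and
\[
V(r',\zeta')=\theta V(r,\zeta),\qquad V(S^{1/2}u,u)=\|u\|^2,\qquad \max\{\|r\|,\|\zeta'\|\}\le\tfrac65\sqrt{V(r,\zeta)} .
\]
\end{lemma}
\begin{proof}
Work in an eigendirection of $S^{1/2}$, with eigenvalue $s\in[\nu,1]$. There
\[
V(r',\zeta')=r^2+\theta\zeta\zeta'+(1-\theta)r\zeta'/s=\theta V(r,\zeta),
\]
and $V(su,u)=u^2$. The eigenvalue $\nu/(2s)-s$ of $C$ lies in $[-\theta,\frac12]$, so $\|C\|\le\theta$. Completing the square in either variable gives $V(r,\zeta)\ge\frac34\max\{\|r\|^2,\theta\|\zeta\|^2\}$. Apply this to $(r,\zeta)$ and to $(r',\zeta')$, and use $2/\sqrt3\le6/5$.
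\end{proof}

Let $N_k=\sqrt{V(r_k,\zeta_k)}$, $\rho=1-\nu/8$ and $b_k=\rho^k\|r_0\|$, so that $N_0=b_0$. Suppose that $N_j\le b_j$ and $w_j$ is in the ball for all $j\le k$. Since $\rho-\theta=3\nu/8$, Lemma~\ref{lem:energy} and \eqref{err} give
\[
\|\zeta_{k+1}\|\le\tfrac65(1+\Delta)b_k,\qquad
\ell\|o_{k+1}\|\le\tfrac{12}5\Delta\nu^2\sum_{j\le k}\theta^{k-j}b_j\le\tfrac{32}5\Delta\nu b_k .
\]
Hence $\ell\|p_{k+1}\|\le\nu\|\zeta_{k+1}\|+\ell\|o_{k+1}\|\le\frac85\nu b_k$. The same bound holds for the earlier steps. Summing gives $\|w_{k+1}-w_0\|\le\frac{64}5R_0\le R$, so the bound on $n_k$ applies. By the triangle inequality for $\sqrt V$,
\[
N_{k+1}\le\sqrt\theta N_k+\|u_k\|+\|n_k\|\le\Big(1-\frac\nu4+\frac{14}5\Delta\nu\Big)b_k\le b_{k+1}.
\]
This closes the induction, and $\|r_k\|\le\frac65b_k$. \qed

\section{Proof of Theorem \ref{th4}}
We use the models of Appendix~\ref{sec:model}. They are chosen so that, away from $w_0$, the values $\varphi_{k,j}(\lmin)$ have no effect on the residual.

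\subsection{The Hard Instances}
For $(e,b)$ in $\Omega=(0,\eps/2)\times(\sigma-\eps/2,\sigma+\eps/2)$, put $n=b^2+\eps^2/4$ and
\[
A=\begin{pmatrix}\bs&0\\0&\sigma\\0&0\end{pmatrix},\qquad
J=\begin{pmatrix}\bs&-e\\0&b\\0&\sqrt{\eps^2/4-e^2}\end{pmatrix},\qquad
x=\frac{(n,\ \bs e)}{\sqrt{n^2+\bs^2e^2}} .
\]
Then $\|J-A\|<\eps$, and the second coordinate of $J\T Jx$ is zero. Define
\[
\psi=\frac{n(n-e^2)}{n^2+\bs^2e^2},\qquad F(b)=\frac{\sigma\lmax b}{\lmax+n}.
\]
Since $x_2^2=(1-\psi)\lmax/(\lmax+n)$, for every $\varphi$ we have
\begin{equation}\label{ids}
\begin{aligned}
\ip{Jx}{J\varphi(A\T A)x}&=\lmax\varphi(\lmax)\psi,\\
\ip{Jx}{A\varphi(A\T A)x}&=\lmax\varphi(\lmax)\psi+\varphi(\lmin)F(b)(1-\psi).
\end{aligned}
\end{equation}
As $e\to0$, $\psi\to1$. As $e\to\eps/2$, the limit of $\psi$ is at most $4nb^2/(\bs^2\eps^2)\le22.5/D^2$. So for each $b$, the variable $\psi$ takes every value in $[\psi_0,1)$, where $\psi_0=25/D^2\le\frac14$.

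The parameter $b$ prevents the first step from solving the problem.

\begin{lemma}\label{lem:first}
For all $s>0$ and $C\in\R$, $\ \sup_b|s-CF(b)|>s\delta/5$.
\end{lemma}
\begin{proof}
Since $\bs\ge10\sigma$, we have $d\log F/d\log b=1-2b^2/(\lmax+n)\ge\frac12$. So the endpoint values $F_\pm=F(\sigma\pm\eps/2)$ satisfy $\log(F_+/F_-)\ge\delta/2$. Also
\[
s(F_+-F_-)=F_+(s-CF_-)-F_-(s-CF_+).
\]
Hence the supremum is at least $s(F_+-F_-)/(F_++F_-)\ge s\tanh(\delta/4)>s\delta/5$.
\end{proof}

Given a method \eqref{class}, define functions on $\Omega$ recursively by
\[
z_k=-\sum_{j<k}t_jB_j\varphi_{k,j}(A\T A)x,\qquad t_k=1+L\ip{Jx}{z_k},
\]
where $B_j=A$ if $z_j$ vanishes identically on $\Omega$, and $B_j=J$ otherwise. These functions are real analytic. So there is a dense set $\Omega'\subset\Omega$ on which each of $z_1,\dots,z_K$ is nonzero unless it vanishes identically.

At a point of $\Omega'$, take $\varrho$ smaller than the norms of the nonzero vectors among $z_1,\dots,z_K$. By \eqref{line}, the $z_k$ (padded with a zero) are then the actual iterates for $k\le K$, and $\|r_K\|=|t_K|\,\|r_0\|$. Since $t_K$ is continuous, it suffices to show that $\sup_\Omega|t_K|$ strictly exceeds the claimed factor.

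If $B_j=A$, then $t_j=1$. Therefore \eqref{ids} gives
\begin{equation}\label{poly}
t_k=1-L\lmax\psi\sum_{j<k}\varphi_{k,j}(\lmax)t_j-C_kF(b)(1-\psi),
\qquad C_k=L\sum_{j<k:\,B_j=A}\varphi_{k,j}(\lmin).
\end{equation}
The constant $C_k$ does not depend on $(e,b)$.

\subsection{Part (a)}
If $h\beta>2$, an affine model with $G_l=\lmax I$ has $\|r_K\|=|1-h\beta|^K\|r_0\|\ge\|r_0\|$.

Let $h\beta\le2$. Here $\varphi_{k,j}(t)=\eta/(t+\mu)$ and $z_1\ne0$. We claim that
\[
t_k=\big(1-h\beta\psi-C_1F(b)(1-\psi)\big)(1-h\beta\psi)^{k-1},\qquad k\ge1 .
\]
This follows from \eqref{poly} as long as $B_1=\dots=B_{k-1}=J$. For $k\ge2$ the displayed polynomial in $\psi$ has a root, so it is not identically $1$. Hence $z_k\not\equiv0$ and $B_k=J$, which proves the claim by induction.

For each $b$ choose $e$ with $\psi=\psi_0$. Lemma~\ref{lem:first} with $s=1-h\beta\psi_0$ gives
\[
\sup_\Omega|t_K|>\frac\delta5(1-h\beta\psi_0)^K\ge\frac\delta5\Big(1-\frac{50}{D^2}\Big)^K .
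\]

\subsection{Part (b)}
By \eqref{poly}, for fixed $b$ we have $t_K=\pi_b(\psi)$, where $\pi_b$ is a polynomial of degree at most $K$ and $\pi_b(0)=1-C_KF(b)$. The extremal property of the Chebyshev polynomial $\mathcal T_K$ states that every real polynomial $\pi$ of degree at most $K$ satisfies
\[
\max_{[\psi_0,1]}|\pi|\ge\frac{|\pi(0)|}{\mathcal T_K\big(\frac{1+\psi_0}{1-\psi_0}\big)}\ge|\pi(0)|\Big(\frac{1-\sqrt{\psi_0}}{1+\sqrt{\psi_0}}\Big)^K .
\]
Take the supremum over $b$ and apply Lemma~\ref{lem:first} with $s=1$. Since $\sqrt{\psi_0}=5/D$, we obtain $\sup_\Omega|t_K|>\frac\delta5(1-10/D)^K$. \qed

\end{document}
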